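\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Pol}{\mathcal P}
\newcommand{\bn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title[Minimax-Optimal Incentive Design]{Minimax-Optimal Incentive Design in the Dynamic\\ Principal-Agent Problem with Analytic Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

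\begin{document}

\begin{abstract}
A principal repeatedly offers contracts over $m$ outcomes to an agent whose hidden action maximizes a randomly perturbed utility. Mallick, Vora, Grammatico and Mohajerin Esfahani bound the regret in this model by $\mathcal O(\sqrt T(\log T)^{m+1})$, assuming that the principal's utility lies in the reproducing kernel Hilbert space of the arcsin kernel. Under the weaker assumption that the utility is analytic, we show that the minimax regret at confidence $1-\delta$ is
\[
\Theta\Big(\sqrt{T(\log T)^{m-2}\log(1/\delta)}\Big)
\]
for every fixed $m\ge2$. For two outcomes no factor of $\log T$ remains. This rate is below the known lower bound for black-box analytic bandits, even in dimension $m-1$. The reason is specific to contracts: a nearly flat utility forces nearly noiseless feedback, while a utility that is not flat has its near-optimal contracts close to a hypersurface. The matching lower bound uses agents with finitely many actions and a scalar shock.
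\end{abstract}
\maketitle

\section{Introduction}
In the dynamic principal-agent problem, a principal must learn how to pay for outcomes without seeing the actions that produce them. Against a deterministic agent, her expected utility jumps wherever the best response changes, and learning is slow. Mallick, Vora, Grammatico and Mohajerin Esfahani \cite{MVGM} showed that a random shock in the agent's utility removes these jumps. They then treated the problem as a kernelized bandit and applied it to Vehicle-to-Grid (V2G) incentives. We ask for the exact regret rate in their model.

Formally, in round $t$ the principal posts a contract $x_t\in\X:=[0,1]^m$, which lists a payment for each of $m\ge2$ outcomes. She observes a random reward with unknown mean $U(x_t)$. Her regret is
\[
R_T:=T\max_{x\in\X}U(x)-\sum_{t=1}^TU(x_t).
\]
In \cite{MVGM} these quantities are written $\tilde U^{\rm PA}$ and $\tilde R_T$. The main result there \cite[Theorem 4.5]{MVGM} is a high-probability bound $R_T=\mathcal O(\sqrt T(\log T)^{m+1})$. It assumes that $U$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of the arcsin kernel, and that the noise variance has bounded norm in a second RKHS. We weaken the first assumption, drop the second, and lower the exponent of $\log T$ from $m+1$ to its optimal value $(m-2)/2$.

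\subsection{Related literature}
\textit{Learning contracts.} Online contract design was introduced in \cite{HSV} and developed in \cite{Zhu,BCMG}. Without smoothness, Ai, Simchi-Levi and Zhong \cite{ASZ} proved that the minimax regret is $T^{m/(m+1)}$ up to logarithmic factors. Like them, we remove one dimension by restricting to contracts whose smallest payment is zero.

\textit{Kernelized bandits.} Let $\gamma_T$ be the maximum information gain. Elimination methods attain regret $\sqrt{T\gamma_T}$ up to logarithmic factors \cite{Valko,CJK,LS}, and variance-aware versions are known \cite{IT}. Sharp estimates of $\gamma_T$ appear in \cite{JAT}. Ma and Scarlett \cite{MS} proved a general lower bound $\Omega(\sqrt{T\gamma_T/\log T})$, and an upper bound $\mathcal O(\sqrt{T\gamma_T})$ for several kernels.

\textit{Borrowed techniques.} We write the outcome law as the gradient of the agent's expected surplus, as is classical in discrete choice \cite{McF}. We integrate it along the rays towards the value vector, which also play a role in \cite{Zhu}. To describe an analytic hypersurface we use Weierstrass polydiscs, found by the circle-action argument of Binyamini and Novikov \cite{BN} in the volume form of \cite{Bin}. Our algorithm combines phased elimination with a variant of the MOSS index \cite{AB}. An auxiliary covering bound uses the rescaling of \cite{Barthe,Forster} and a comparison of Christoffel functions of two degrees, an idea from work on polynomial meshes \cite{BV,DP}. The lower bound builds on the uninformative price of Broder and Rusmevichientong \cite{BR}.

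\subsection{Contributions}
\begin{enumerate}
\item[(i)] \textbf{Structure: flatness forces small noise.} The outcome law can be recovered from $U$. As a consequence, the reward variance at every contract is bounded by a power of the oscillation of $U$ on any face $\{x_i=0\}$ (Theorem~\ref{thm:flat}).
\item[(ii)] \textbf{Algorithm: optimal regret.} We obtain $R_T=\mathcal O(\sqrt{T(\log T)^{m-2}\log(1/\delta)})$ with probability $1-\delta$, from reward feedback alone and for any compact action set (Theorem~\ref{thm:upper}).
\item[(iii)] \textbf{Lower bound: a ridge of uninformative contracts.} The dependence on both $T$ and $\delta$ is optimal, even if the principal observes outcomes and the agent has finitely many actions (Theorem~\ref{thm:lower}).
\end{enumerate}
Some change of hypothesis is unavoidable, because no utility of this model lies in the arcsin RKHS (Proposition~\ref{prop:scope}). The only special property of that kernel used in the regret proof of \cite{MVGM} is analyticity. We therefore assume analyticity of $U$ directly. This covers the RKHS balls of all analytic kernels, and it holds for agents with independent Gaussian cost shocks.

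\section{Principal-Agent Feedback Model}
We use the model of \cite{MVGM}. The principal knows her value vector $v\in[0,1]^m$. An action $a\in\A$ has an outcome law $p(a)$ in the probability simplex of $\R^m$, a cost $c(a)\in\R$, and an embedding $\iota(a)$ in a Euclidean space. In each round a fresh shock $w$ is drawn, and the agent plays
\[
a^\star(x,w)\in\arg\max_{a\in\A}\ \big\{U^{\rm A}(x,a,w):=\langle x,p(a)\rangle-c(a)+\langle w,\iota(a)\rangle\big\}.
\]
The principal receives $y=(v-x)_i$, where the outcome $i$ has law $q(x)$, and
\begin{equation}\label{eq:U}
q(x):=\E_w\,p(a^\star(x,w)),\qquad U(x):=\langle v-x,q(x)\rangle .
\end{equation}

\begin{assumption}[Stochastic regularity]\label{ass:reg}
The set $\A$ is compact, the maps $p,c,\iota$ are continuous, $\iota$ is injective, and $w$ has a Lebesgue density.
\end{assumption}
These are the standing assumptions of \cite{MVGM}. By \cite[Theorem 3.4(i)]{MVGM}, at each $x$ the best response is almost surely unique and continuous. Hence $q$ is continuous. Adding a constant to all payments does not change the best response, so
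\begin{equation}\label{eq:shift}
U(x+s\one)=U(x)-s\qquad\text{whenever }x,\ x+s\one\in\X .
\end{equation}
Thus $U$ attains its maximum on one of the faces $F_i:=\{x\in\X:x_i=0\}$.

Let $\Omega_\rho:=\{z\in\CC:\operatorname{dist}(z,[0,1])<\rho\}$.
\begin{assumption}[Analytic utility]\label{ass:an}
For known $\rho\in(0,1]$ and $B\ge1$, the function $U$ extends holomorphically to $\Omega_\rho^m$, and $|U|\le B$ there.
\end{assumption}

\begin{proposition}[Scope of the assumption]\label{prop:scope}
Let Assumption~\ref{ass:reg} hold. Let $\mathsf k$ be a real-analytic positive semidefinite kernel on $\R^m$, and let $\mathcal H_{\mathsf k}$ be its RKHS on $\X$.
\begin{enumerate}
\item[(i)] If $\|U\|_{\mathcal H_{\mathsf k}}\le B_0$, then Assumption~\ref{ass:an} holds with $\rho,B$ depending only on $\mathsf k$ and $B_0$.
\item[(ii)] If $\mathsf k$ is bounded on $\R^m\times\R^m$, as the arcsin kernel is, then $U\notin\mathcal H_{\mathsf k}$.
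\item[(iii)] Suppose that $w$ is Gaussian with covariance $\Sigma\succ0$, and that $p(a)=p_0+A\iota(a)$ for some $p_0$ and $A$. The latter is automatic if the points $\iota(a)$ are affinely independent. Then Assumption~\ref{ass:an} holds for every $\rho$, with $B=(1+\rho)\exp(m\rho^2\|A\Sigma^{-1}A^\top\|/2)$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:scope}.

Throughout, $d:=m-1$ and $L:=\log T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $\osc_Sf:=\sup_Sf-\inf_Sf$. Positive constants $c,C$ may change from line to line. They depend only on $m,\rho,B$, and in the lower bound also on $v$. The same applies to the threshold implicit in ``$T$ large''.

\subsection{State-of-the-art results}
Table~\ref{tab} compares bounds of the form $\sqrt T(\log T)^{\beta}$. The black-box rows are the bounds of \cite[Table 1]{MS} for the rational quadratic kernel. That kernel is analytic, and in dimension $k$ it has $\gamma_T=\Theta((\log T)^{k+1})$, the order that \cite{MVGM} obtains as an upper bound for the arcsin kernel. By \eqref{eq:shift}, one may take $k=m-1$. Our rate is below even the resulting lower bound, so it must use more of the contract structure than \eqref{eq:shift}.

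\begin{table}[ht]
\centering
\caption{Exponent $\beta$ of $\log T$, at fixed confidence or in expectation.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Upper bound & Lower bound\\
\midrule
\texttt{Heteroscedastic GP-UCB} \cite{MVGM} & $m+1$ & none\\
Black box in dimension $m$ \cite{MS} & $(m+1)/2$ & $m/2$\\
Black box in dimension $m-1$ \cite{MS} & $m/2$ & $(m-1)/2$\\
Contracts (this paper) & $(m-2)/2$ & $(m-2)/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main technical challenges}
At accuracy $1/T$, an analytic function on a face has about $L^d$ degrees of freedom. On the zero set of a nonzero analytic function it has only about $L^{d-1}$. The optimal contracts are the zeros of $\max U-U$, so we hope to save one factor of $L$.

The first difficulty is that this saving degenerates as the oscillation $\eta$ of $U$ on the face tends to zero. Black-box lower bounds use exactly such flat functions. We show that the dimension count deteriorates only by a power of $\log(1/\eta)$, while the variance improves by a power of $\eta$.

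The second difficulty is that a union bound over the candidate contracts would cost a factor $\sqrt L$ and cancel the saving. We avoid it by eliminating cells on which the estimation error is uniformly small.

\section{Main Result I: Flat Utility Forces Small Noise}
We need a standard form of quantitative analytic continuation.

\begin{lemma}[Propagation of smallness]\label{lem:prop}
For $k\ge1$ and $r\in(0,1]$ there is $\theta=\theta(k,\rho,r)\in(0,1]$ with the following property. If $h$ is holomorphic on $\Omega_\rho^k$ with $|h|\le1$, and $Q\subset[0,1]^k$ is an axis-parallel cube of side $r$, then $|h|\le(\max_Q|h|)^\theta$ on $\Omega_{\rho/2}^k$.
\end{lemma}
\begin{proof}
For $k=1$ this is the two-constants theorem \cite[Section 4.3]{Ran}. Indeed, the harmonic measure of an interval $Q$ in $\Omega_\rho\setminus Q$ is bounded below on $\Omega_{\rho/2}\setminus Q$. The bound is uniform in $Q$, since each $Q$ contains one of finitely many fixed intervals. For general $k$, apply this to one coordinate at a time.
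\end{proof}

From now on $\theta:=\theta(m,\rho,1/2)$.

\begin{theorem}[Flatness controls the variance]\label{thm:flat}
Under Assumptions~\ref{ass:reg} and~\ref{ass:an}, the following hold for every $x\in\X$.
\begin{enumerate}
\item[(i)] $q(x)=-\int_0^1\nabla U(v+t(x-v))\,dt$.
\item[(ii)] $\Var(y\mid x)\le C(\osc_{F_i}U)^\theta$ for every $i\le m$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Part (i).} Let $\Phi(x):=\E[\max_aU^{\rm A}(x,a,w)-\max_aU^{\rm A}(0,a,w)]$. The integrand lies in $[0,1]$. Optimality of the agent's responses gives
\[
\langle q(x),x'-x\rangle\le\Phi(x')-\Phi(x)\le\langle q(x'),x'-x\rangle .
\]
Since $q$ is continuous, $\nabla\Phi=q$. The segment from $v$ to $x$ lies in $\X$, so \eqref{eq:U} yields
\[
\Phi(x)-\Phi(v)=\int_0^1\langle x-v,q(v+t(x-v))\rangle\,dt=-\int_0^1\frac{U(v+t(x-v))}{t}\,dt .
\]
The last integrand has the bounded $x$-gradient $\nabla U(v+t(x-v))$. Differentiation proves (i) in the interior of $\X$, and continuity extends it to $\X$.

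\textit{Part (ii).} Put $\eta:=\osc_{F_i}U$ and $h(z):=U(z)+z_i-U(0)$. Then $|h|\le2B+2$ on $\Omega_\rho^m$. Consider the cube of side $1/2$ on which $x_i\le1/2\le x_j$ for all $j\ne i$. There \eqref{eq:shift} gives $|h(x)|=|U(x-x_i\one)-U(0)|\le\eta$. Lemma~\ref{lem:prop} and Cauchy's estimate give $|\partial_ih|\le C\eta^\theta$ on $\X$. By (i),
\[
1-q_i(x)=\int_0^1\partial_ih(v+t(x-v))\,dt\le C\eta^\theta .
\]
Finally, $\Var(y\mid x)\le\E[(y-(v-x)_i)^2\mid x]\le4(1-q_i(x))$.
\end{proof}

\section{Main Result II: Localized Model and Optimal Regret}
\subsection{Model design}
In place of a fixed kernel, we use a function space built from a pilot estimate of $U$. For a vector $\bn$ of $d$ positive integers, let $\Pol_\bn$ be the space of complex polynomials on $\CC^d$ of degree less than $n_i$ in the $i$-th variable.

A \emph{polynomial model} on a finite set $S$ is a space $V$ of the following form. Partition $S$ into pieces. For each piece $\alpha$, fix a map $\zeta_\alpha$ from the piece to $\CC^d$ and a vector $\bn_\alpha$. Then $V$ consists of the functions that agree on each piece with $P\circ\zeta_\alpha$ for some $P\in\Pol_{\bn_\alpha}$. Its \emph{size} is $D:=\sum_\alpha\dim\Pol_{\bn_\alpha}\ge\dim V$.

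For $S\subset[0,1]^d$, the model is \emph{accurate} if every holomorphic $h$ on $\Omega_\rho^d$ with $|h|\le B$ is within $1/T$ of an element of $V$, uniformly on $S$.

\begin{proposition}[Dimension drop near a hypersurface]\label{prop:model}
Fix $c_0,C_0>0$, on which the constants may also depend. Let $T$ be large and let $S\subset[0,1]^d$ be finite.
\begin{enumerate}
\item[(i)] $S$ has an accurate model of size at most $CL^d$.
\item[(ii)] Let $g$ be holomorphic on $\Omega_\rho^d$ with $|g|\le1$ and $\max_{[0,1]^d}|g|\ge e^{-N}$, where $2\le N\le C_0\log L$. If $|g|\le T^{-c_0}$ on $S$, then $S$ has an accurate model of size at most $CN^{3d+1}L^{d-1}$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:model}. It matters that the size in (ii) is polynomial in $N$.

\subsection{Description of the algorithm}
We first treat an inner bandit problem with a budget of $n$ pulls. Its arms form a finite set $S$ carrying a polynomial model $V$ of size $D$. Pulling $x$ returns $f(x)+\xi$, where $f$ is real and $\xi$ is a fresh centered noise whose law depends only on $x$. For a known $\nu\ge d+2$ we assume
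\begin{equation}\label{eq:inner}
\osc_Sf\le1,\qquad\min_{h\in V}\max_S|f-h|\le\frac1n,\qquad\E e^{\lambda\xi}\le e^{2\nu\lambda^2}\quad(|\lambda|\le\tfrac12).
\end{equation}

A \emph{design} is a list $\D=(x_1,\dots,x_k)$ of arms such that only the zero element of $V$ vanishes at all of them. Let $\phi(x)\in\CC^k$ be the vector of least norm such that
\begin{equation}\label{eq:rep}
h(x)=\sum_t\phi(x)_t\,h(x_t)\qquad\text{for all }h\in V .
\end{equation}
Explicitly, $\phi(x)_t=\sum_le_l(x)\overline{e_l(x_t)}$, where $(e_l)$ is a basis of $V$ orthonormal in $\ell^2(\D)$. So the coordinates of $\phi$ belong to $V$. Given rewards $Y_t$ at the points $x_t$, the least-squares estimate is $\hat f(x):=\operatorname{Re}\sum_t\phi(x)_tY_t$.

For the initial design $\D_0$, take $\dim V$ arms that maximize the absolute determinant of a basis of $V$, and list each of them $D$ times. By Cramer's rule the associated Lagrange functions are bounded by $1$. Hence $|\phi|\le1$ on $S$ for this design.

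\begin{lemma}[Cells]\label{lem:cells}
There is an integer $K$ with $D\le K\le CD$, depending only on $d$ and $D$, with the following property. Let $\phi:S\to\CC^k$ have coordinates in $V$, and let $|\phi|\le1$ on $S'\subset S$. Then $S'$ has a partition into at most $K$ cells such that, for every $l\ge0$, each cell is a union of at most $2^{(2d+3)l}$ sets whose images under $\phi$ have diameter at most $2^{-l-2}$.
\end{lemma}
The proof is in Appendix~\ref{app:cells}. In Algorithm~\ref{alg:inner}, $\phi_j$ denotes the map \eqref{eq:rep} for the design $\D_j$. We will verify that $|\phi_j|\le2^{-j}$ on $S_j$, so that step 1 is well defined.

\begin{algorithm}[ht]
\caption{\texttt{Cell Elimination}}\label{alg:inner}
Let $S_0:=S$, and let $J\ge0$ be the least integer with $K4^J\ge n$. For $j=0,\dots,J$, until the budget is spent:
\begin{enumerate}
\item[1.] Partition $S_j$ into cells by applying Lemma~\ref{lem:cells} to $2^j\phi_j$.
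\item[2.] Pull every entry of $\D_j$ afresh, and compute $\hat f_j$ from these pulls only. In each cell choose a maximizer of $\hat f_j$, called its \emph{leader}.
\item[3.] Make $n_j:=K4^j$ pulls among the leaders. Pull each once, and then always pull one with the largest index $\hat\mu+\nu2^{j/2}u^{-3/4}$. Here $u$ and $\hat\mu$ are the number and the mean of its rewards in this step. Let $\tau_j$ be the mean of all $n_j$ rewards, and let $H_j$ be the set of leaders pulled at least $4^j/2$ times.
\item[4.] With $\beta_j:=\nu2^{-j}2^{3(J-j)/4}$, set $S_{j+1}:=H_j\cup\{x\in S_j:\hat f_j(x)\ge\tau_j-\beta_j\}$.
\item[5.] Form $\D_{j+1}$ by appending to $\D_j$ exactly $8\cdot4^j$ copies of each leader in $S_{j+1}$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} reduces contract design to the inner problem. It uses the parameters
\[
\varepsilon_0:=T^{-1/(2m+6)},\qquad\nu:=m+1+\log(1/\delta),\qquad\Gamma:=\{0,\tfrac1T,\dots,1\}^m\cap\bigcup_iF_i,
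\]
and a constant $C_1\ge1$ fixed in the proof. A single estimated quantity $\eta$ determines both the model and the variance bound.

\begin{algorithm}[ht]
\caption{\texttt{Localized Cell Elimination}}\label{alg:main}
\begin{enumerate}
\item[1.] \emph{Pilot.} Post each point of the grid of spacing $1/\lceil1/\varepsilon_0\rceil$ in $\X$ exactly $\lceil\varepsilon_0^{-3}\rceil$ times. Choose $\hat U$ holomorphic on $\Omega_\rho^m$, bounded by $B$, real on $\X$, and within $\varepsilon_0$ of all the sample means. If there is no such function, play arbitrarily from now on.
\item[2.] \emph{Localization.} Set $g:=(\max_\Gamma\hat U-\hat U)/(2B)$ and
\[
S:=\{x\in\Gamma:g(x)\le\sqrt{\varepsilon_0}\},\quad\eta:=\min_i\max_{F_i}|g|,\quad\sigma^2:=\min\{1,\,C_1\max(\eta^\theta,1/L)\}.
\]
\item[3.] \emph{Model.} Assign each point of $S$ to a face containing it. On each face use Proposition~\ref{prop:model}(i) if $\eta^\theta\le1/L$, and otherwise Proposition~\ref{prop:model}(ii) with $N:=2+\log(1/\eta)$. Let $V$ be the direct sum of these models.
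\item[4.] \emph{Elimination.} Let $b:=\lceil\nu/\sigma^2\rceil$. Run Algorithm~\ref{alg:inner} with $n:=\lfloor T/b\rfloor$ until round $T$. A pull of $x$ posts $x$ for $b$ rounds and returns the sum of the rewards.
\end{enumerate}
\end{algorithm}

\subsection{Regret bound}
The inner problem can be solved with no logarithm in the leading term.

\begin{proposition}[Regret of the inner problem]\label{prop:inner}
Under \eqref{eq:inner}, the regret $R^{\rm in}_n:=\sum_{t\le n}(\max_Sf-f(x_t))$ of Algorithm~\ref{alg:inner} satisfies
\[
\|R_n^{\rm in}\|_\nu\le C\nu\sqrt{Dn}+CD^2\log(2n),
\]
where $C$ depends only on $d$.
\end{proposition}
The proof is in Appendix~\ref{app:inner}. We can now prove the main theorem.

\begin{theorem}[Optimal regret]\label{thm:upper}
Let $m\ge2$, and let Assumptions~\ref{ass:reg} and~\ref{ass:an} hold. For all large $T$ and all $\delta\in[1/T,1/2]$, Algorithm~\ref{alg:main} satisfies
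\[
\PP\Big[R_T\le C\sqrt{T(\log T)^{m-2}\log(1/\delta)}\Big]\ge1-\delta .
\]
When run with $\delta=1/2$, it also satisfies $\E R_T\le C\sqrt{T(\log T)^{m-2}}$. The constant $C$ depends only on $m,\rho,B$.
\end{theorem}
\begin{proof}
The idea is that the product of the variance and the model size is $\mathcal O(L^{d-1})$, whatever the value of $\eta$.

\textit{Step 1: the pilot.} The pilot takes $\Theta(\varepsilon_0^{-m-3})=\Theta(\sqrt T)$ rounds, each with regret at most $2$. By Hoeffding's inequality, all sample means are within $\varepsilon_0$ of the truth, except with probability $C\varepsilon_0^{-m}e^{-1/(2\varepsilon_0)}\le T^{-2}$. Condition on a pilot sample with this property. Then $\hat U$ exists, because $U$ is a candidate.

By Cauchy's estimate, $U$ and $\hat U$ are $C$-Lipschitz on $\X$. Hence $|U-\hat U|\le C\varepsilon_0$ on $\X$. For large $T$, the set $S$ therefore contains every maximizer of $U$ on $\Gamma$. With \eqref{eq:shift} we get
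\begin{equation}\label{eq:S}
\max_SU\ge\max_\X U-C/T,\qquad\osc_SU\le C\sqrt{\varepsilon_0}.
\end{equation}

\textit{Step 2: variance against size.} On the face that defines $\eta$ we have $\osc U\le4B\eta+C\varepsilon_0$. Also $\varepsilon_0^\theta\le1/L$ and $|y|\le1$. By Theorem~\ref{thm:flat}(ii), we can fix $C_1$ so that $\Var(y\mid x)\le\sigma^2$ for all $x$.

If $\eta^\theta\le1/L$, then $\sigma^2\le C_1/L$ and $D\le CL^d$. Otherwise $N\le2+\theta^{-1}\log L$. Then Proposition~\ref{prop:model}(ii) applies on every face with $c_0=1/(4m+12)$, and
\[
\sigma^2D\le C\eta^\theta(2+\log(1/\eta))^{3d+1}L^{d-1}.
\]
The factor depending on $\eta$ is bounded on $(0,1]$. In both cases,
\begin{equation}\label{eq:key}
\sigma^2D\le CL^{d-1}=CL^{m-2}.
\end{equation}
Since $\sigma^2\ge1/L$ and $\nu\le CL$, we also have $D\le CL^d$ and $b\le CL^2$.

\textit{Step 3: the inner problem.} We check \eqref{eq:inner} for $f=bU$. By \eqref{eq:S}, $\osc_Sf\le CL^2\sqrt{\varepsilon_0}\le1$. The models are accurate, so $f$ is within $b/T\le1/n$ of $V$. The noise in one round is bounded by $2$, and $e^u\le1+u+u^2$ for $|u|\le1$. Thus the noise in one pull satisfies $\E e^{\lambda\xi}\le e^{b\sigma^2\lambda^2}\le e^{2\nu\lambda^2}$ for $|\lambda|\le1/2$.

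The pilot is longer than $b$ rounds, so $n$ pulls cover the remaining horizon. Hence $R_T\le C\sqrt T+R_n^{\rm in}$. As $n\le T\sigma^2/\nu$, Proposition~\ref{prop:inner} and \eqref{eq:key} give
\[
\|R_T\|_\nu\le C\sqrt T+C\sqrt{\nu\sigma^2DT}+CL^{2d+1}\le C\sqrt{\nu TL^{m-2}},
\]
conditionally on the pilot. By Markov's inequality, $R_T$ exceeds $e$ times this bound with probability at most $e^{-\nu}\le\delta/2$. The pilot fails with probability at most $T^{-2}\le\delta/2$, and this adds at most $2/T$ to the expected regret. Since $\nu\le C\log(1/\delta)$, both claims follow.
\end{proof}

\section{Main Result III: Matching Lower Bound}
If all entries of $v$ are equal, the zero contract is always optimal. So let $v$ be non-constant, and relabel the outcomes so that $v_m$ is smallest. Define
\[
z_i:=(v-x)_i-(v-x)_m\ \ (i\le d),\qquad\ell:=\frac2{\bar v}\sum_{i\le d}z_i,\qquad s:=\frac16(z_1,\dots,z_{d-1}),
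\]
where $\bar v:=\sum_{i\le d}(v_i-v_m)\in(0,d]$. Then $z\in Z:=[-2,2]^d$, and $(\ell,s)$ are linear coordinates on $\R^d$. For $m=2$ the variable $s$ is absent.

Call a smooth function $\Psi$ on $Z$ \emph{realizable} if $(q_1,\dots,q_d)(x)=-\nabla\Psi(z)$ for some agent with finitely many actions, a scalar shock with a density, and the embedding $\iota(a_j)=(j-1)/|\A|$ used in \cite{MVGM}. The principal's utility is then
\begin{equation}\label{eq:pot}
U(x)=v_m-x_m-\langle z,\nabla\Psi(z)\rangle .
\end{equation}
Our base potential is
\[
\Psi_0:=\alpha\big[e^{-\ell}+\kappa|s|^2P(\ell)\big],\qquad P(\ell):=\tfrac12-\tfrac23\ell+\tfrac14\ell^2 .
\]

\begin{proposition}[Realization by a finite agent]\label{prop:real}
Let $B>1+\rho$. There are $\alpha,\kappa,c,C_2>0$ with the following property. Let $k\ge1$, and let $\psi(z)$ be a real polynomial of degree at most $k$ whose coefficients have absolute sum at most $C_2^{-k}$. Then $\Psi_0+\psi$ is realizable, all its outcome probabilities are at least $c$, and its utility satisfies Assumption~\ref{ass:an}.
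\end{proposition}
The proof is in Appendix~\ref{app:real}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge2$, let $v$ be non-constant, and let $B>1+\rho$. Let $T$ be large and $\delta\in[1/T,1/8]$. For every policy, possibly randomized and observing the outcomes, there is an instance satisfying Assumptions~\ref{ass:reg} and~\ref{ass:an}, with finitely many actions and a scalar shock, such that
\[
\PP\Big[R_T\ge c\sqrt{T(\log T)^{m-2}\log(1/\delta)}\Big]>\delta .
\]
Consequently, the minimax expected regret is $\Theta(\sqrt{T(\log T)^{m-2}})$.
\end{theorem}
\begin{proof}
The base instance has a ridge of optimal contracts of dimension $m-2$. We build about $L^{m-2}$ alternatives, and the principal must incur regret to tell them from the base instance.

\textit{Step 1: the ridge.} Write $t:=1-\ell$. Since $2P+\ell P'=(1-\ell)^2$, formula \eqref{eq:pot} gives the base utility
\[
U_0(x)=v_m-x_m+\alpha\big[\ell e^{-\ell}-\kappa|s|^2t^2\big].
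\]
The contract with $x_m=0$ and $x_i=\bar v/(2d)$ for $i\le d$ is in the relative interior of $F_m$ and has $t=0$. So there is a nondegenerate cube $Q\subset[-\frac13,\frac13]^{d-1}$ such that every pair $(t,s)$ with $|t|\le c$ and $s\in Q$ comes from a contract in $F_m$. Thus $\max U_0=v_m+\alpha/e$, and the gap $\Delta_0:=\max U_0-U_0$ satisfies
\begin{equation}\label{eq:gap}
\Delta_0\ge ct^2\ \text{ on }\X,\qquad\Delta_0\le Ct^2\ \text{ on }F_m .
\end{equation}

\textit{Step 2: the alternatives.} Let $n$ be the largest odd integer below $c_1L$, for a small constant $c_1$. Let $\mathsf T_j$ be the Chebyshev polynomials, and let $r_1,\dots,r_n$ be the zeros of $\mathsf T_n$. The Lagrange polynomials at these nodes are $l_i(r)=\frac1n(1+2\sum_{j=1}^{n-1}\mathsf T_j(r_i)\mathsf T_j(r))$. For $|r|\le1/3$, discrete orthogonality gives
\[
\sum_il_i(r)^2=\frac1n\Big(1+2\sum_{j=1}^{n-1}\mathsf T_j(r)^2\Big)\le2,\qquad\sum_il_i'(r)^2=\frac2n\sum_{j=1}^{n-1}\mathsf T_j'(r)^2\le Cn^2 .
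\]
The cube $Q$ contains $M=\Theta(L^{d-1})$ points $s^1,\dots,s^M$ of the product grid of nodes. Their product Lagrange polynomials $\chi_k$ satisfy $\chi_k(s^k)=1$ and
\[
\sum_k\chi_k^2\le C,\qquad\sum_k|\nabla\chi_k|^2\le Cn^2\qquad\text{on }[-\tfrac13,\tfrac13]^{d-1}.
\]
For $m=2$, take $M=1$ and $\chi_1=1$.

Fix $A$ with $|t|\le A/2$ on $Z$. Put
\[
\omega(t):=(A/n)^2\,\mathsf T_n(t/A)^2=(A/n)^2\sin^2(n\arcsin(t/A)).
\]
Then $\omega\le C\min(t^2,|t|/n)$ and $|\omega'|\le C|t|$ on $Z$. Also $\omega'(t)=(2+o(1))t$ as $nt\to0$. Define
\[
\epsilon:=\sqrt{M\log(1/\delta)/T},\qquad\psi_k:=\sqrt\epsilon\,\omega(t)\chi_k(s).
\]
As a polynomial in $z$, $\psi_k$ has degree at most $(d+1)n$ and absolute coefficient sum at most $T^{-1/5}C^n$. If $c_1$ is small, Proposition~\ref{prop:real} applies to $\Psi_0+\psi_k$. Let $q^k,U_k,\Delta_k$ be the outcome law, utility and gap of this instance. The bounds above and \eqref{eq:gap} give
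\begin{equation}\label{eq:info}
\sum_{k=1}^M|\nabla\psi_k(z)|^2\le C\epsilon t^2\le C\epsilon\,\Delta_0(x)\qquad(x\in\X).
\end{equation}

\textit{Step 3: separation.} Take the contract in $F_m$ with $s=s^k$ and $t=c_2\sqrt\epsilon$. Here $nt\to0$ as $T\to\infty$, so
\[
U_k-U_0=\sqrt\epsilon\,\big[\ell\omega'(t)-\omega(t)\langle s^k,\nabla\chi_k(s^k)\rangle\big]=(2+o(1))c_2\epsilon,
\]
whereas $\Delta_0\le Cc_2^2\epsilon$. For small $c_2$ this yields $\max U_k\ge\max U_0+c_2\epsilon$. On the other hand, \eqref{eq:pot} and \eqref{eq:info} give $|U_k-U_0|\le C\sqrt{\epsilon\Delta_0}$ on $\X$. Therefore
\begin{equation}\label{eq:sep}
\Delta_k\ge c_2\epsilon-C\sqrt{\epsilon\Delta_0}\ge c_2\epsilon/2-C_3\Delta_0\qquad\text{on }\X .
\end{equation}

\textit{Step 4: testing.} Let $\mathcal E$ be the event that $\sum_{j\le T}\Delta_0(x_j)\le c_3\epsilon T$, for a small constant $c_3\le c_2/(4C_3)$. Off $\mathcal E$, the regret in instance $0$ exceeds $c_3\epsilon T$. On $\mathcal E$, the regret in each instance $k\ge1$ is at least $c_2\epsilon T/4$, by \eqref{eq:sep}.

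Stop the transcript as soon as the policy proposes a contract that takes the running sum of $\Delta_0$ above $c_3\epsilon T$, before that round's outcome is revealed. The stopped transcript determines $\mathcal E$. Let $\PP_k$ be its law in instance $k$. All outcome probabilities are at least $c$, so $\KL(q^0(x)\|q^k(x))\le C|\nabla\psi_k(z)|^2$. The chain rule and \eqref{eq:info} give
\[
\sum_{k=1}^M\KL(\PP_0\|\PP_k)\le Cc_3\epsilon^2T=Cc_3M\log(1/\delta).
\]
For small $c_3$, some $k$ has $\KL(\PP_0\|\PP_k)\le\frac14\log(1/\delta)$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LSz} now gives
\[
\PP_0(\mathcal E^c)+\PP_k(\mathcal E)\ge\tfrac12e^{-\KL(\PP_0\|\PP_k)}\ge\tfrac12\delta^{1/4}>2\delta .
\]
So in instance $0$ or instance $k$, the regret is at least $c\epsilon T=c\sqrt{MT\log(1/\delta)}$ with probability greater than $\delta$. The last claim follows by taking $\delta=1/8$ and using Theorem~\ref{thm:upper}.
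\end{proof}

\section{Application: V2G Incentive Design}
The V2G model of \cite[Section 5]{MVGM} has two outcomes and two actions, namely participating or not. Take the embedding $\iota\in\{0,1/2\}$ and a Gaussian shock whose standard deviation is at least a known $\sigma_w>0$. Proposition~\ref{prop:scope}(iii) applies with $A=2(p(a_2)-p(a_1))$, and $|A|^2\le8$. Hence Assumption~\ref{ass:an} holds with $\rho=\min\{1,\sigma_w/3\}$ and $B=5$, for all user costs and all production functions. Theorem~\ref{thm:upper} bounds the aggregator's regret by $C\sqrt{T\log(1/\delta)}$, where $C$ depends only on $\sigma_w$. The bound stated in \cite{MVGM} for two outcomes is $\mathcal O(\sqrt T(\log T)^3)$.

\section{Limitations and Future Work}
\textit{Constants and computation.} The results are sharp in $T$ and $\delta$ for fixed $m,\rho,B$. The constants, and the horizon from which the bounds apply, may be very large. We make no claim about running time or about performance at short horizons.

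\textit{Assumptions on the agent.} Assumption~\ref{ass:reg} alone does not make $U$ analytic, and the algorithm needs to know $\rho$ and $B$. In the lower bound, the number of actions and the shock law may vary with the instance and with $T$. Narrower classes, such as Gaussian shocks with a fixed number of actions, may allow smaller regret when $m\ge3$.

\appendix
\section{Technical Proofs}
\subsection{Proof of Proposition~\ref{prop:scope}}\label{app:scope}
Every $f\in\mathcal H_{\mathsf k}$ extends, with the same norm, to an element of the RKHS of $\mathsf k$ on $\R^m$. For every multi-index $\alpha$, the extension satisfies
\[
|\partial^\alpha f(x)|\le\|f\|\,\big(\partial_x^\alpha\partial_{x'}^\alpha\mathsf k(x,x')|_{x'=x}\big)^{1/2}
\]
by \cite[Corollary 4.36]{SC}. Since $\mathsf k$ is analytic, on each compact set the right side is at most $\|f\|M^{|\alpha|+1}\alpha!$ for some $M$ independent of $f$ and $\alpha$. So $f$ is real analytic on $\R^m$, and its Taylor series at points of $\X$ give the extension required in (i).

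If $\mathsf k$ is bounded, the case $\alpha=0$ shows that $f$ is bounded on $\R^m$. Suppose that $f=U$ on $\X$. By \eqref{eq:shift}, $f(s\one)=f(0)-s$ for $s\in[0,1]$. By analyticity this holds for all real $s$, which contradicts boundedness. This proves (ii).

In (iii), the best response at $(x,w)$ equals the best response at $(0,w+A^\top x)$. If $\varphi$ is the density of $w$, then
\[
q(x)=\int p(a^\star(0,w))\,\varphi(w-A^\top x)\,dw .
\]
For real $x,x'$ we have $|\varphi(w-A^\top(x+\mathrm ix'))|=\varphi(w-A^\top x)\exp(\frac12x'^\top A\Sigma^{-1}A^\top x')$. So $q$ is entire, and $\sum_i|q_i|\le\exp(m\rho^2\|A\Sigma^{-1}A^\top\|/2)$ on $\Omega_\rho^m$. On that set $|v_i-z_i|\le1+\rho$, which gives the stated $B$. \qed

\subsection{Proof of Proposition~\ref{prop:model}}\label{app:model}
For $x_0\in[0,1]^d$, use the local coordinate $\zeta$ given by $z=x_0+\rho\zeta/20$. Let $\BB_R$ be the ball $\{|\zeta|<R\}$ in $\CC^d$. All functions below are holomorphic on $\BB_{20}$.

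\textit{Part (i).} On $\BB_1$, the Taylor polynomial of $h$ of degree less than $\lceil L\rceil$ has error at most $2B\cdot20^{-L}\le1/T$. A bounded number of these balls cover $[0,1]^d$. Assigning each point of $S$ to one of them gives the model.

\textit{Part (ii), Step 1: a circle far from the zeros.} The function $u:=-\log|g|$ is nonnegative and superharmonic. Apply Lemma~\ref{lem:prop} to a small subcube of $[0,1]^d$ containing $x_0$. This gives a point of $\BB_1$ at which $u\le CN$. The mean value inequality on the ball of radius $11$ about that point yields
\begin{equation}\label{eq:L1}
\int_{\BB_{10}}u\le CN .
\end{equation}
Testing against a fixed cutoff function shows that the positive measure $\Delta\log|g|$ has mass at most $CN$ on $\BB_9$.

By the Poincar\'e--Lelong formula and Lelong's volume bound \cite{Chi}, this measure gives mass at least $cr^{2d-2}$ to each ball of radius $r$ centered at a zero of $g$. For $r\le1$, a maximal $2r$-separated set of zeros in $\BB_8$ therefore has at most $CNr^{2-2d}$ points.

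Take the balls of radius $5r$ about these points, and rotate them by all maps $\zeta\mapsto t\zeta$ with $|t|=1$. Each ball sweeps out a volume of at most $Cr^{2d-1}$. The total volume is at most $CNr$. Set $r:=c/N$ with $c$ small. Then some $\zeta_0$ with $2\le|\zeta_0|\le3$ is not covered. The circle $\{t\zeta_0:|t|=1\}$ is thus at distance at least $3r$ from every zero of $g$.

\textit{Step 2: the Weierstrass polynomial.} Write $\zeta=t\zeta_0+s$ with $t\in\CC$ and $s\in\zeta_0^\perp\cong\CC^{d-1}$. If $|t|=1$ and $|s|<2r$, then $u$ is harmonic on the ball of radius $r$ about $\zeta$. By \eqref{eq:L1},
\[
|g(s,t)|\ge e^{-\Lambda}\quad\text{for }|t|=1,\ |s|<2r,\qquad\text{where }\Lambda:=CN^{2d+1}.
\]
Hence the number $\mu$ of zeros $t_i(s)$ of $g(s,\cdot)$ in the unit disc, counted with multiplicity, does not depend on $s$. Jensen's formula for $g(0,\cdot)$ on the disc $|t-1|\le4$ gives $\mu\le\Lambda/\log2$.

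The polynomial $W(s,t):=\prod_{i\le\mu}(t-t_i(s))$ has coefficients holomorphic in $|s|<2r$, by the argument principle. On $|t|=1$ we have $r/3\le|t-t_i(s)|\le2$, and so $(r/3)^\mu\le|W|\le2^\mu$. The maximum principle applied to $W/g$ in the variable $t$ gives $|W|\le2^\mu e^\Lambda|g|$ for $|t|\le1$.

\textit{Step 3: division.} Let $k:=\lceil2/c_0\rceil$. For $|t|<1$, Cauchy's formula gives
\[
h(s,t)=h_1(s,t)+\frac{W(s,t)^k}{2\pi\mathrm i}\oint_{|\tau|=1}\frac{h(s,\tau)\,d\tau}{W(s,\tau)^k(\tau-t)},
\]
where
\[
h_1(s,t):=\frac1{2\pi\mathrm i}\oint_{|\tau|=1}\frac{h(s,\tau)}{W(s,\tau)^k}\,\frac{W(s,\tau)^k-W(s,t)^k}{\tau-t}\,d\tau .
\]
The function $h_1$ is holomorphic in $s$ and is a polynomial in $t$ of degree at most $k\mu$. Put $A:=(6/r)^\mu e^\Lambda$. For $|t|\le1/2$ and $|s|<2r$, Step 2 gives
\[
|h-h_1|\le2B(A|g|)^k,\qquad|h_1|\le3BA^k .
\]
Let $h_2$ be the Taylor polynomial of $h_1$ in $s$ of degree less than $\lceil3L\rceil$. For $|s|\le r$ and $|t|\le1/2$, Cauchy's estimate gives $|h_1-h_2|\le6BA^k2^{-3L}$.

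This region contains $\BB_r$. So $|h-h_2|\le8BA^kT^{-2}$ on $S\cap\BB_r$. Since $\log A\le CN^{2d+2}=o(L)$, the error is at most $1/T$ for large $T$.

The coordinates $(s,t)$ and the degree bounds do not depend on $h$. Thus $h_2$ lies in a fixed space $\Pol_\bn$ of dimension at most $CN^{2d+1}L^{d-1}$. Finally, $CN^d$ choices of $x_0$ suffice for the corresponding balls $\BB_r$ to cover $[0,1]^d$. \qed

\subsection{Proof of Lemma~\ref{lem:cells}}\label{app:cells}
We first bound the number of separated peaks of polynomials.

\begin{lemma}\label{lem:peak}
Let $z_1,\dots,z_M\in\CC^d$ and $P_1,\dots,P_M\in\Pol_\bn$. Suppose that $P_i(z_i)=1$, and that $|P_i(z_j)|\le\varepsilon:=2^{-d-1}$ for $j\ne i$. Then $M\le2\dim\Pol_{2\bn}$.
\end{lemma}
\begin{proof}
Suppose not. For $I\subset\{1,\dots,M\}$, let $r(I)$ be the dimension of the restriction of $\Pol_{2\bn}$ to $\{z_i:i\in I\}$. Fix a nonempty $I$ minimizing $\varrho:=r(I)/|I|$. Then $\varrho<1/2$. Let $a_i\in\CC^{r(I)}$ be the values at $z_i$ of a basis of the restricted space. For $\lambda\in\R^I$, define
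\[
F(\lambda):=\log\det\Big(\sum_{i\in I}e^{\lambda_i}a_ia_i^*\Big)-\varrho\sum_{i\in I}\lambda_i .
\]

We claim that $F$ is bounded below. It is unchanged by adding a constant to all $\lambda_i$, so assume $\lambda\ge0$. Choose a basis $\{a_i:i\in I'\}$ greedily, in decreasing order of $\lambda_i$. Then
\[
\sum_{i\in I'}\lambda_i=\int_0^\infty r(\{i:\lambda_i>t\})\,dt\ge\varrho\sum_{i\in I}\lambda_i .
\]
By the Cauchy--Binet formula, $F(\lambda)\ge\log|\det(a_i)_{i\in I'}|^2$. There are finitely many bases, so the claim follows.

A differentiable function that is bounded below has points of arbitrarily small gradient. With $\|P\|^2:=\sum_{j\in I}e^{\lambda_j}|P(z_j)|^2$, we have $\partial_iF=h_i-\varrho$, where
\[
h_i:=\max\{e^{\lambda_i}|P(z_i)|^2:P\in\Pol_{2\bn},\ \|P\|\le1\}.
\]
So we may fix $\lambda$ with $h_i\le1/2$ for all $i\in I$.

Define $h_i'$ in the same way using $\Pol_\bn$. Then $\sum h_i=r(I)$, and $\sum h_i'=r'\ge1$ is the dimension of the restriction of $\Pol_\bn$. The space $\Pol_{2\bn}$ is a sum of $2^d$ monomial multiples of $\Pol_\bn$, so $r(I)\le2^dr'$.

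Let $Q_i$ attain $h_i'$. Since $P_iQ_i\in\Pol_{2\bn}$,
\[
h_i'\le h_i\|P_iQ_i\|^2\le h_i(h_i'+\varepsilon^2)\le h_i'/2+\varepsilon^2h_i .
\]
Summing over $i$ gives $r'\le2^{d+1}\varepsilon^2r'<r'$, a contradiction.
\end{proof}

\textit{Packing.} We show that, for $r\le1$, an $r$-separated subset of $\phi(S')$ has at most $CDr^{-2d-2}$ points. Consider its points $\phi_i$ that come from one piece of the model. On that piece the coordinates of $\phi$ lie in $\Pol_\bn$, say. Split these points into $\lceil4/r^2\rceil$ classes, within each of which $b_i:=1+|\phi_i|^2\in[1,2]$ varies by at most $r^2/4$. For distinct $i,j$ in one class,
\[
|1+\phi_i^*\phi_j|^2\le b_ib_j-|\phi_i-\phi_j|^2\le b_i^2-r^2/2\le b_i^2(1-r^2/8).
\]
For $k:=\lceil C/r^2\rceil$, the polynomials $((1+\phi_i^*\phi)/b_i)^k\in\Pol_{k\bn}$ satisfy the hypothesis of Lemma~\ref{lem:peak}. So the class has at most $2(2k)^d\dim\Pol_\bn$ points. Summing over classes and pieces proves the bound.

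\textit{Partition.} For $l\ge0$, let $N_l$ be a maximal $2^{-l-4}$-separated subset of $\phi(S')$. For large $l$ it is all of $\phi(S')$. Link each point of $N_{l+1}$ to a nearest point of $N_l$. Grouping the points of $S'$ by their ancestor in $N_l$ gives nested partitions $\mathcal Q_l$. Each has at most $CD2^{(2d+2)l}$ parts, and the image of each part has diameter at most $2^{-l-2}$.

Order $S'$ so that every part of every $\mathcal Q_l$ is an interval. For each $l$, cut the order after every $2^{(2d+3)l}$-th part of $\mathcal Q_l$. There are at most $\sum_lCD2^{-l}\le CD$ cuts. The resulting intervals are the required cells. \qed

\subsection{Proof of Proposition~\ref{prop:inner}}\label{app:inner}
Constants in this subsection depend only on $d$. Let $\xi_1,\xi_2,\dots$ be the noises of successive pulls, which may be chosen adaptively. For a deterministic real unit vector $a$, \eqref{eq:inner} gives $\E\exp(\pm\frac12\sum a_t\xi_t)\le e^{\nu/2}$. Hence $\PP(|\sum a_t\xi_t|>\nu+s)\le2e^{-s/2}$. It follows that for every deterministic complex vector $a$,
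\begin{equation}\label{eq:mom}
\Big\|\sum_ta_t\xi_t\Big\|_{12\nu}\le C\nu|a| .
\end{equation}

\begin{lemma}\label{lem:index}
Conditionally on the past, the regret of step 3 of phase $j$, measured against the best leader, has $L^{2\nu}$ norm at most $C\nu K2^j$.
\end{lemma}
\begin{proof}
Draw an infinite noise sequence for each leader $i$ in advance. Let $e_i(u)$ be the mean of its first $u$ terms. Write $t=u/4^j$, so that the bonus in the index is $\nu2^{-j}t^{-3/4}$. Define
\[
W_i:=\sup_{u\ge1}\frac{\sqrt u\,|e_i(u)|}{\nu\max(t^{1/8},t^{-1/8})}.
\]
Then $|e_i(u)|\le\nu2^{-j}W_i\max(t^{-3/8},t^{-5/8})$. Doob's inequality and \eqref{eq:mom}, applied on each block $2^l\le u<2^{l+1}$, give
\[
\|W_i\|_{12\nu}\le C\sum_{l\ge0}2^{-|l-2j|/8}\le C .
\]

Let $*$ denote a best leader. Young's inequality gives $W_*t^{-5/8}\le W_*^6+t^{-3/4}$. Treating $t\le1$ and $t\ge1$ separately, we see that its index is never more than $\nu2^{-j}(W_*+W_*^6)$ below its mean. So if leader $i$ is pulled when its count is $u\ge1$, its gap is at most
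\[
\nu2^{-j}\big[W_*+W_*^6+(1+W_i)(t^{-3/4}+t^{-3/8})\big].
\]

Let $4^jt_i$ be the final count of leader $i$, so that $\sum_it_i=K$. The sum of $t^{-3/4}+t^{-3/8}$ over its pulls is at most $C4^j(1+t_i^{5/8})$. Young's inequality also gives $(1+W_i)t_i^{5/8}\le(1+W_i)^3+t_i$. The initial pulls cost at most $K$. The regret is therefore at most
\[
K+C\nu2^j\Big[K(1+W_*)^6+\sum_i(1+W_i)^3\Big].
\]
Taking $L^{2\nu}$ norms proves the lemma.
\end{proof}

If $n<K^2$, the regret is at most $CD^2$. So assume $n\ge K^2$. Then $K4^J\le4n$ and $|\D_j|\le D^2+3K4^j\le13n$ for $j\le J$. For the analysis we run all phases to completion. This makes at least $n$ pulls and can only increase the regret.

\textit{Step 1: $|\phi_j|\le2^{-j}$ on $S_j$.} This holds for $j=0$. Assume it for $j$, and let $x\in S_{j+1}$. The leader $x'$ of its cell also lies in $S_{j+1}$. Put the weights $\phi_j(x)-\phi_j(x')$ on $\D_j$, and the weight $1/(8\cdot4^j)$ on each new copy of $x'$. These weights satisfy \eqref{eq:rep} at $x$. By Lemma~\ref{lem:cells} with $l=0$, their squared norm is at most $4^{-j}(\frac1{16}+\frac18)\le4^{-j-1}$.

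\textit{Step 2: the error on one cell.} Condition on the start of phase $j$. For a cell $Q$, let $Z_Q:=\max_Q|\hat f_j-f|$. By \eqref{eq:inner} and \eqref{eq:rep}, the bias of $\hat f_j$ on $S_j$ is at most $(1+\sqrt{13n}\,2^{-j})/n\le C2^{-j}$.

We bound the noise by chaining. For each $l$, pick a representative in each of the level-$l$ sets that Lemma~\ref{lem:cells} provides for $Q$. Link each representative of level $l+1$ to the representative of a level-$l$ set containing it. Along each link, $\phi_j$ changes by at most $2^{-j-l}$. The maximum of $M$ random variables has $L^{4\nu}$ norm at most $M^{1/(4\nu)}$ times the largest of their norms. Since $4\nu\ge2(2d+3)$, \eqref{eq:mom} gives
\begin{equation}\label{eq:cell}
\|Z_Q\|_{4\nu}\le C\nu2^{-j}\Big(1+\sum_{l\ge0}2^{(l+1)/2}2^{-l}\Big)\le C\nu2^{-j}.
\end{equation}

\textit{Step 3: the threshold.} Let $x_j^*$ maximize $f$ on $S_j$, and put $f_j^*:=f(x_j^*)$. Let $Z_*$ be the error on the cell containing $x_j^*$. This cell is determined at the start of the phase, so \eqref{eq:cell} applies to it. Its leader has mean at least $f_j^*-2Z_*$.

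Let $r_j$ be the regret of the $n_j$ index pulls, measured against $f_j^*$, and let $E_j$ be their mean noise. Lemma~\ref{lem:index}, \eqref{eq:cell} and \eqref{eq:mom} give
\begin{equation}\label{eq:thr}
\tau_j=f_j^*-r_j/n_j+E_j,\qquad\|r_j/n_j\|_{2\nu}\le C\nu2^{-j},\qquad\|E_j\|_{4\nu}\le C\nu2^{-j}.
\end{equation}

\textit{Step 4: the loss from elimination.} The leaders in $H_j$ receive at least half of the index pulls. So one of them has mean at least $f_j^*-2r_j/n_j$, and it survives. Moreover, $x_j^*$ itself survives unless $Z_*+|E_j|>\beta_j$. Hence
\[
0\le f_j^*-f_{j+1}^*\le(2r_j/n_j)\,\one\{Z_*+|E_j|>\beta_j\}.
\]
Apply the Cauchy--Schwarz inequality, and then Markov's inequality with exponent $4\nu$. This gives
\[
\|f_j^*-f_{j+1}^*\|_\nu\le C\nu2^{-j}\big(C\nu2^{-j}/\beta_j\big)^2\le C\nu2^{-J}2^{-(J-j)/2}.
\]
Summing over $j$ gives $\|f_0^*-f_J^*\|_\nu\le C\nu2^{-J}$.

\textit{Step 5: the cost of new design points.} Let $r_j'$ be the regret, against $f_j^*$, of pulling once each of the entries appended in phase $j$. The leaders in $H_j$ contribute at most $16r_j$. Any other surviving leader, of cell $Q$ say, has mean at least $\tau_j-\beta_j-Z_Q$. Thus
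\[
r_j'\le16r_j+8\cdot4^j\sum_Q\big(r_j/n_j+|E_j|+\beta_j+Z_Q\big).
\]
By \eqref{eq:cell} and \eqref{eq:thr}, $\|r_j'\|_\nu\le CK4^j\beta_j=C\nu K2^J2^{-(J-j)/4}$.

\textit{Step 6: summation.} The entries of $\D_0$ cost at most $D^2$ per phase. The entries appended in phase $j$ are pulled in $J-j$ later phases. Apart from the entries of $\D_0$, there are at most $CK4^J$ pulls in total. Therefore
\[
R_n^{\rm in}\le(J+1)D^2+\sum_{j=0}^J\big(r_j+(J-j)r_j'\big)+CK4^J(f_0^*-f_J^*).
\]
By Steps 3--5, its $L^\nu$ norm is at most $(J+1)D^2+C\nu K2^J$. Since $K2^J\le2\sqrt{Kn}$, the proposition follows. \qed

\subsection{Proof of Proposition~\ref{prop:real}}\label{app:real}
A \emph{ridge function} is a smooth function $G(\langle e,z\rangle)$ of one linear form. Call $\Psi$ \emph{elementary} if it is a linear function plus a ridge function that is convex on $Z$, and if $-\nabla\Psi$ maps $Z$ into $\{q\in\R^d:q\ge0,\ \sum q_i\le1\}$.

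\textit{Step 1: convex combinations of elementary potentials are realizable.} The outcome law of an elementary potential moves along a segment in the simplex. Let $p$ and $p'$ be its endpoints, corresponding to the largest and the smallest value of $G'$. The first $d$ coordinates of $p'-p$ are $(\max G'-\min G')e$, so
\[
\langle p'-p,x\rangle=\text{const}-(\max G'-\min G')\langle e,z\rangle .
\]
Since $G'$ is nondecreasing, the law has the form $p+(p'-p)H(\langle p'-p,x\rangle)$, where $H$ is nondecreasing and Lipschitz with values in $[0,1]$. The argument of $H$ lies in $[-1,1]$. So $H$ extends to the distribution function of a variable $X\in[-2,2]$ with a density.

Now take $M$ elementary potentials, with weights $\pi_k$ and data $(p_k,p_k',X_k)$. Define $2M$ actions by
\[
p(a_{2k-1})=p_k,\qquad p(a_{2k})=p_k',\qquad c(a_1)=0,\qquad c(a_{j+1})-c(a_j)=4j .
\]
With probability $\pi_k$, let $w/(2M)=4(2k-1)-X_k$. This shock has a density. The agent's gain from switching from $a_j$ to $a_{j+1}$ is
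\[
\langle p(a_{j+1})-p(a_j),x\rangle-4j+w/(2M).
\]
On the $k$-th branch, this gain is positive for $j<2k-1$ and negative for $j>2k-1$. For $j=2k-1$ it equals $\langle p_k'-p_k,x\rangle-X_k$. So the agent produces the required mixture.

\textit{Step 2: a realizable family.} Fix $\Lambda$, and consider
\begin{equation}\label{eq:family}
\Psi=\alpha\Big[e^{-\ell}+\kappa G_0(\ell)+\kappa\sum_{k\ge1}G_k(z)\Big].
\end{equation}
Here $G_0$ is a polynomial with $|G_0'|,|G_0''|\le\Lambda$ on $\ell(Z)$. The $G_k$ with $k\ge1$ are finitely many ridge functions, convex on $Z$. With $\Lambda_k:=\max_Z|\nabla G_k|$, we require $\sum_k\Lambda_k\le\Lambda$. We claim that $\Psi$ is realizable once $\kappa$ and $\alpha$ are small enough in terms of $\Lambda,d,v$.

Discard constant terms, and put $\bar q:=\one/(2d)\in\R^d$. Each function $-\langle\bar q,z\rangle+G_k/(4d\Lambda_k)$ is elementary. Give it the weight $\pi_k:=4d\alpha\kappa\Lambda_k$, so that $\pi:=\sum_k\pi_k\le4d\alpha\kappa\Lambda\le1/2$. What remains of $\Psi$ is
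\[
\alpha\big[e^{-\ell}+\kappa G_0(\ell)\big]+\pi\langle\bar q,z\rangle .
\]
This is a function of $\ell$ alone. For small $\kappa$ it is convex and decreasing on $\ell(Z)$. For small $\alpha$ it is therefore $1-\pi$ times an elementary potential. Step 1 proves the claim.

\textit{Step 3: decomposition of $\Psi_0+\psi$.} Let $G(r):=(r-4/3)^4/48$. Since $P(\ell)=\frac1{18}+\frac14(\ell-\frac43)^2$, we have
\[
s_j^2P(\ell)=G(\ell+s_j)+G(\ell-s_j)+\Big(\frac{s_j^2}{36}-\frac{s_j^4}{24}\Big)-2G(\ell)+\frac{s_j^2}{36}.
\]
The first three terms are ridge functions that are convex on $Z$, because $|s_j|\le1/3$. Summing over $j$, we write $|s|^2P(\ell)$ as a sum of three parts: fixed convex ridge functions, the polynomial $G_0(\ell):=-2(d-1)G(\ell)-\ell^2/36$, and the positive definite form $Q_0:=(|s|^2+\ell^2)/36$.

For the perturbation, use the polarization identity
\[
z_{i_1}\cdots z_{i_j}=\frac1{2^jj!}\sum_{\varepsilon\in\{\pm1\}^j}\varepsilon_1\cdots\varepsilon_j\,(\varepsilon_1z_{i_1}+\dots+\varepsilon_jz_{i_j})^j .
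\]
Up to an additive constant, it writes $\psi/(\alpha\kappa)$ as a finite sum $\sum_lb_l\langle e_l,z\rangle^{k_l}$, where
\[
|e_l|=1,\qquad1\le k_l\le k,\qquad\sum_l|b_l|\le\frac{(e/C_2)^k}{\alpha\kappa}.
\]
Let $A_l:=|b_l|k^2(2\sqrt d)^k$. Each ridge function $b_l\langle e_l,z\rangle^{k_l}+A_l\langle e_l,z\rangle^2$ is convex on $Z$, and its gradient there has norm at most $CA_l$.

For given $\alpha$ and $\kappa$, a large $C_2$ makes $\sum_lA_l$ as small as we wish, uniformly in $k\ge1$. Then $\sum_lA_l\le1$, and the form $Q_0-\sum_lA_l\langle e_l,z\rangle^2$ is positive semidefinite. This form is thus a sum of $d$ convex ridge functions with bounded gradients.

Hence $\Psi_0+\psi$ has the form \eqref{eq:family}, with $\Lambda$ depending only on $d$ and $v$. We may therefore choose first $\kappa$, then $\alpha$, and then $C_2$, and Step 2 gives realizability.

\textit{Step 4: the remaining properties.} We have $-\nabla\Psi_0=\alpha[e^{-\ell}\nabla\ell+\mathcal O(\kappa)]$, and $\nabla\ell$ has positive entries. For small $\kappa$ and $\alpha$, all $m$ outcome probabilities of $\Psi_0$ are thus bounded away from zero. By \eqref{eq:pot}, $U_0$ is entire, and $|U_0|\le1+\rho+C\alpha<B$ on $\Omega_\rho^m$ for small $\alpha$. Adding $\psi$ changes the probabilities and the utility by at most $(C/C_2)^k$. Both properties therefore persist when $C_2$ is large. \qed

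\end{document}
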